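\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Generic Suboptimality of Ridge Regression:\\ A One-Variable Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Vasilaky and Vasilaky that, for almost every signal, optimally tuned ridge regression is strictly improved by varying the order of the iterated Tikhonov filter. Eliminating the leading signal coefficient from the two stationarity equations leaves one analytic equation in the penalty, and this equation fails near zero. Its roots are therefore countable, and Fubini's theorem completes the proof. The argument needs no differential topology and gives a stronger conclusion: every line parallel to the leading singular vector contains at most countably many exceptional signals.
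\end{abstract}

\section{Introduction}

In a direction with squared singular value $s$, ridge regression \cite{Hoerl1970} keeps the fraction $s/(\zeta+s)$ of the least-squares coefficient. This is the case $\eta=1$ of the filter
\begin{equation}\label{eq:filter}
f_{\zeta,\eta}(s)=1-\left(\frac{\zeta}{\zeta+s}\right)^\eta,
\qquad \zeta>0,\quad \eta>0,
\end{equation}
which for integer $\eta$ describes iterated Tikhonov regularization \cite{Engl1996}. Vasilaky and Vasilaky \cite{VV} call the full family Inclusive Ridge (IR). Their main result concerns the derivative of the coefficient risk in $\eta$ at the best ridge penalty. If the design has two distinct singular values, this derivative is nonzero for all signals outside a Lebesgue-null set, so a small change of order improves on ridge.

The substance of the result is that the exceptional set is null \cite[Proposition 2.7]{VV}.\footnote{Statement numbers and the description of the earlier proof refer to the original version of \cite{VV}. In a revised version this result is Proposition 2.6.} The only earlier proof we know is the one in the appendix of that paper. It uses the monotonicity of $(1+x)\log(1+x)/x$ to show that the Jacobian of the two stationarity equations has rank two. The regular value theorem then makes their solution set a manifold, and a corollary of Sard's theorem shows that its projection is null in the space of squared coefficients. Finally, a change of variables on each orthant carries the conclusion back to the signal.

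We replace these steps with an elimination and a limit. The leading signal coefficient occurs in one term of each equation, so it can be removed. What remains is an analytic function of the penalty with a negative limit at zero. Apart from calculus, we use only Fubini's theorem and the fact that a real-analytic function on an interval has isolated zeros unless it vanishes identically. Combining these two facts is a standard device; see, for example, Arveson \cite[Appendix B]{Arveson2009}, who credits the idea of his proof to M.~Christ. The generic-suboptimality theorem and the risk formulas are due to \cite{VV}, and we rederive all that we need. Our contribution is the reduction to one variable and the resulting statement about lines.

\section{Finite-sample risk and generic improvement}

\subsection{Model and risk derivatives}

Let $y=X\beta+\varepsilon$, where $\varepsilon$ has mean zero and covariance $\sigma_\varepsilon^2I_n$ with $\sigma_\varepsilon^2>0$. The design $X\in\R^{n\times p}$ has rank $p$ and singular value decomposition $X=\sum_{j=1}^p\sigma_ju_jv_j^\top$. Put $s_j=\sigma_j^2$, ordered so that $s_1\ge\cdots\ge s_p>0$. For a deterministic target $\beta_0\in\R^p$, the IR estimator is
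\[
\widehat\beta_{\zeta,\eta}
=\beta_0+\sum_{j=1}^p f_{\zeta,\eta}(s_j)\,
\frac{u_j^\top(y-X\beta_0)}{\sigma_j}\,v_j .
\]
Throughout, we write
\begin{equation}\label{eq:notation}
a_j=v_j^\top(\beta-\beta_0),\qquad
r_j=\frac{\zeta}{\zeta+s_j}\in(0,1),\qquad
c_j=\frac{\zeta a_j^2-\sigma_\varepsilon^2}{(\zeta+s_j)^2}.
\end{equation}

\begin{proposition}[Risk and its gradient at ridge]\label{prop:risk}
The risk $R(\zeta,\eta)=\E\|\widehat\beta_{\zeta,\eta}-\beta\|^2$ is
\begin{equation}\label{eq:risk}
R(\zeta,\eta)=\sum_{j=1}^p\left[a_j^2r_j^{2\eta}
+\frac{\sigma_\varepsilon^2}{s_j}(1-r_j^\eta)^2\right],
\end{equation}
and for every $\zeta>0$,
\begin{equation}\label{eq:gradient}
\partial_\zeta R(\zeta,1)=2\sum_{j=1}^pc_j(1-r_j),
\qquad
\partial_\eta R(\zeta,1)=2\zeta\sum_{j=1}^pc_j\log r_j .
\end{equation}
\end{proposition}

\begin{proof}
With $\rho=r_j^\eta$, we have
$v_j^\top(\widehat\beta_{\zeta,\eta}-\beta)=-\rho a_j+(1-\rho)u_j^\top\varepsilon/\sigma_j$.
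Its second moment is the $j$th summand of \eqref{eq:risk}. At $\eta=1$ this summand has derivative $2(\zeta+s_j)c_j$ with respect to $\rho$, while $\partial_\zeta\rho=(1-r_j)/(\zeta+s_j)$ and $\partial_\eta\rho=\zeta(\log r_j)/(\zeta+s_j)$. The chain rule gives \eqref{eq:gradient}.
\end{proof}

\subsection{How often can both derivatives vanish?}

As in \cite{VV}, the exceptional set is defined using all stationary penalties, whether or not they minimize the ridge risk:
\[
\mathcal E=\bigl\{\beta\in\R^p:\
\partial_\zeta R(\zeta,1)=\partial_\eta R(\zeta,1)=0
\text{ for some }\zeta>0\bigr\}.
\]

\begin{theorem}[The exceptional set is null]\label{thm:main}
Suppose that the singular values of $X$ are not all equal. Then every line parallel to $v_1$ meets $\mathcal E$ in at most countably many points, and $\mathcal E$ has Lebesgue measure zero.
\end{theorem}

\begin{proof}
Fix such a line, that is, fix $a_2,\ldots,a_p$. By \eqref{eq:gradient}, a point of the line belongs to $\mathcal E$ exactly when some $\zeta>0$ satisfies
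\begin{equation}\label{eq:system}
\sum_{j=1}^pc_j(1-r_j)=0,\qquad \sum_{j=1}^pc_j\log r_j=0 .
\end{equation}
Eliminating $c_1$ shows that this $\zeta$ is a zero of
\[
H(\zeta)=\sum_{j=2}^pc_j\bigl[(1-r_1)\log r_j-(1-r_j)\log r_1\bigr].
\]
The function $H$ is real-analytic on $(0,\infty)$ and does not involve $a_1$. As $\zeta\downarrow0$, the bracket equals $\log(r_j/r_1)+O(\zeta|\log\zeta|)$, while $r_j/r_1\to s_1/s_j$ and $c_j\to-\sigma_\varepsilon^2/s_j^2$. Hence
\begin{equation}\label{eq:limit}
\lim_{\zeta\downarrow0}H(\zeta)
=-\sigma_\varepsilon^2\sum_{j=2}^p\frac{\log(s_1/s_j)}{s_j^2}<0,
\end{equation}
because $s_1\ge s_j$ for all $j$ and $s_1>s_p$. Thus $H\not\equiv0$, so its zeros are isolated and at most countable. At each zero, the first equation of \eqref{eq:system} determines $c_1$, and therefore $a_1^2$. This proves the first claim.

The pairs $(\zeta,\beta)$ satisfying \eqref{eq:system} form a relatively closed subset of $(0,\infty)\times\R^p$, hence a countable union of compact sets. Its projection $\mathcal E$ is also such a union, and so is measurable. By the first claim and Fubini's theorem, $\mathcal E$ is null.
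\end{proof}

The comparison with ridge \cite[Proposition 2.4 and Corollary 2.5]{VV} now follows from the sign of a derivative.

\begin{corollary}[Strict improvement over oracle ridge]\label{cor:improve}
If $\beta\ne\beta_0$, then $R(\cdot,1)$ attains its minimum on $(0,\infty)$. At any minimizer $\zeta^*$,
\begin{equation}\label{eq:contrast}
D:=\partial_\eta R(\zeta^*,1)
=2\sum_{j=1}^pW_j(\sigma_\varepsilon^2-\zeta^*a_j^2),
\qquad
W_j=\frac{\zeta^*\log(1+s_j/\zeta^*)}{(\zeta^*+s_j)^2}>0 .
\end{equation}
In particular, $D<0$ if and only if
$\sigma_\varepsilon^2<\zeta^*\sum_jW_ja_j^2\big/\sum_jW_j$.
A small increase of $\eta$ from one strictly lowers the risk if $D<0$, and a small decrease does so if $D>0$.

If the singular values are not all equal, then for almost every $\beta$ we have $D\ne0$ at every minimizer. For these signals the two sign conditions are also necessary, and
\[
\inf_{\zeta>0,\ \eta>0}R(\zeta,\eta)<\min_{\zeta>0}R(\zeta,1).
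\]
\end{corollary}

\begin{proof}
By \eqref{eq:gradient}, $\partial_\zeta R(\zeta,1)<0$ for small $\zeta$, and $\zeta^2\partial_\zeta R(\zeta,1)\to2\sum_js_ja_j^2>0$ as $\zeta\to\infty$. So a minimizer exists. Formula \eqref{eq:contrast} is the second identity in \eqref{eq:gradient}. Every minimizer is stationary in $\zeta$, so $D=0$ forces $\beta\in\mathcal E$. The remaining claims follow from Theorem~\ref{thm:main} and
$R(\zeta^*,1+h)-R(\zeta^*,1)=Dh+o(h)$.
\end{proof}

\begin{remark}[Signals in leading directions]\label{rem:subspace}
Fubini's theorem can equally be applied inside any affine subspace whose directions include $v_1$. Under the hypothesis of Theorem~\ref{thm:main}, strict improvement therefore holds for almost every signal in $\beta_0+\operatorname{span}(v_1,\ldots,v_k)$, for each $1\le k\le p$. For $k<p$ this does not follow from $\mathcal E$ being null in $\R^p$, since the subspace is itself null.
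\end{remark}

\begin{remark}[Other losses and designs]
Weighting the squared error in direction $v_j$ by a constant $\omega_j>0$ replaces $c_j$ with $\omega_jc_j$, and the proof of Theorem~\ref{thm:main} is otherwise unchanged. The choice $\omega_j=s_j$ gives in-sample prediction risk. If $X$ is rank deficient, its null directions add to the risk a term free of $(\zeta,\eta)$, so two distinct positive singular values suffice. As noted in \cite{VV}, that hypothesis cannot be dropped: for a flat spectrum the two equations in \eqref{eq:system} are proportional.
\end{remark}

\begin{remark}[The case $D=0$]\label{rem:zero}
The original wording of \cite[Proposition 2.4]{VV} calls $D<0$ necessary for a small increase of $\eta$ to lower the risk, without excluding $D=0$. The revised version states it as a first-order criterion, as we have. The Appendix shows that necessity can indeed fail when $D=0$. That example plays no part in the proofs above.
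\end{remark}

\section{Conclusion}

The generic suboptimality of oracle ridge within the IR family comes down to the sign in \eqref{eq:limit}. Once all signal coefficients but the first are fixed, at most countably many penalties can make both risk derivatives vanish, and each allows at most two values of the first coefficient. Like the original theorem, this concerns oracle tuning and gives no lower bound on the size of the gain.

\section{Appendix}

\textbf{Example for Remark~\ref{rem:zero}} (Local improvement with $D=0$.)
Let $\sigma_\varepsilon^2=1$ and define the positive integers
\[
N=51\cdot2^{31},\quad
C=\tfrac{8}{17}(30+2^{-31})N,\quad
m=16C-128N,\quad
M=2^{66}N/3,\quad
S=2^{32}-1,
\]
noting that $14N<C<15N$. Take a design and signal with three groups of directions:
\begin{center}
\begin{tabular}{ccccc}
\toprule
$s_j$ & Multiplicity & $a_j^2$ & $r_j$ at $\zeta=1$ & Sum of $c_j$ at $\zeta=1$\\
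\midrule
$S$ & $M$ & $1/4$ & $2^{-32}$ & $-N$\\
$15$ & $1$ & $1+256C$ & $2^{-4}$ & $C$\\
$1$ & $m$ & $0$ & $2^{-1}$ & $-m/4$\\
\bottomrule
\end{tabular}
\end{center}
Both equations in \eqref{eq:system} hold at $\zeta=1$, because
$-(1-2^{-32})N+15C/16-m/8=0$ and $-32N+4C-m/4=0$. Moreover,
\[
\frac{(\zeta+15)^3}{2}\,\partial_\zeta R(\zeta,1)
=MS\Bigl(\frac\zeta4-1\Bigr)\Bigl(\frac{\zeta+15}{\zeta+S}\Bigr)^3
+15\bigl[(1+256C)\zeta-1\bigr]
-m\Bigl(\frac{\zeta+15}{\zeta+1}\Bigr)^3 .
\]
The last two terms, with their signs, are increasing on $(0,\infty)$. So is the first, since its derivative is a positive multiple of
\[
\frac14+3\Bigl(\frac\zeta4-1\Bigr)\Bigl(\frac1{\zeta+15}-\frac1{\zeta+S}\Bigr)
>\frac14-\frac3{15}>0 .
\]
Thus $\zeta^*=1$ is the unique ridge minimizer, and $D=0$. Differentiating \eqref{eq:risk} twice gives
\begin{align*}
\partial_\eta^2R(1,1)
&=2\sum_jr_j^2(\log r_j)^2\bigl(s_j^{-1}-1+2a_j^2\bigr)\\
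&=2(\log2)^2\left[\frac{4096N}{3}\Bigl(\frac1S-\frac12\Bigr)+32C+\frac1{15}\right].
\end{align*}
The bracket is less than $-600N+480N+1<0$. A small change of $\eta$ in either direction therefore strictly lowers the risk.

\begin{thebibliography}{9}

\bibitem{Arveson2009}
W.~Arveson.
The probability of entanglement.
\emph{Communications in Mathematical Physics}, 286:283--312, 2009. arXiv:0712.4163.

\bibitem{Engl1996}
H.~W. Engl, M.~Hanke, and A.~Neubauer.
\emph{Regularization of Inverse Problems}.
Kluwer, Dordrecht, 1996.

\bibitem{Hoerl1970}
A.~E. Hoerl and R.~W. Kennard.
Ridge regression: Biased estimation for nonorthogonal problems.
\emph{Technometrics}, 12(1):55--67, 1970.

\bibitem{VV}
K.~N. Vasilaky and W.~Vasilaky.
Spectral regularization beyond ridge regression.
arXiv:2611.30440, 2026.

\end{thebibliography}

\end{document}
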